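# A Short Proof of the Canonical Duality Existence Theorem for Non-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the existence theorem of Liu, Gao and Wang for a class of non-monotone variational inequalities. The potential is a quadratic function plus a convex function of quadratics, and the constraints are quadratic and strictly feasible. Under a definiteness condition, a growth condition and a kernel condition, the theorem obtains a global minimizer from a dual vector with a positive definite matrix. The proof selects a quadratic minorant with the highest infimum and shows that it touches the potential at its vertex. It uses no eigenvector estimates, no derivatives of the dual function and no KKT theory. A variant of the argument shows that the growth condition can be omitted from the original statement.

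## 1 Problems and Motivation

The subject of this paper is the variational inequality

$$(VI):\quad \bar x\in\mathscr K,\qquad \langle Q\bar x-f+\nabla W(\bar x),\,x-\bar x\rangle\ge 0\quad\forall x\in\mathscr K,$$

where $Q\in\mathbb R^{n\times n}$ is symmetric, $f\in\mathbb R^n$, and $\mathscr K$ is defined by convex quadratic inequalities. The differentiable function $W$ is a convex function of finitely many quadratics. It need not be convex in $x$, so the operator need not be monotone.

The monotone theory goes back to Stampacchia [11], and its dual formulation to Mosco [8]. Non-monotone problems of the above form arise from discretized contact problems for nonlinear beams [3]. Liu, Gao and Wang [6] studied them by the canonical duality theory of [4]. Their main result [6, Theorem 5] gives conditions under which a global minimizer of the potential, and hence a solution of $(VI)$, is determined explicitly by a dual vector.

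Their proof is the only one of the full theorem known to us. It exhausts the positive definite dual region by compact sets and shows that the dual function tends to $-\infty$ outside them, using subsequences of eigenvectors and an orthogonal splitting. The passage from the resulting maximizer to a primal minimizer then needs derivative formulas for the dual function, a transfer of stationary points [6, Theorem 1] and a second-order expansion [6, Theorem 3].

Related existence criteria were given by Gao, Ruan and Sherali [5] and, for one dual variable, by Chen and Gao [1, Propositions 5 and 6]. Zălinescu [13, Proposition 11] gives a rigorous global optimality criterion which starts from a given KKT point. The kernel condition used below extends the exclusion of the "hard case" of the trust region problem [7]. A condition of the same kind appears in the exactness theorem of Wang and Kılınç-Karzan [12, Theorem 3], for quadratic programs whose set of convex multipliers is polyhedral.

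Our proof differs from that of [6] in two ways. First, we write the dual function as an infimum and maximize it over the closed set of all multipliers. The boundary analysis then reduces to the fact that a linear function bounded below is zero. Second, one comparison along a segment gives feasibility, global optimality and uniqueness together.

The devices themselves are classical. Bounding multipliers by a Slater point is standard. The segment comparison comes from the proof of the minimax theorem for strictly convex functions [2, Chap. VI, Sect. 2], and Ricceri [9] gives general minimax theorems based on uniqueness of minimizers. Our contribution is to reduce the existence theorem to these devices. No minimax theorem and no result of [6] is invoked.

Section 2 sets up the problem, and Sect. 3 proves the segment comparison. Section 4 proves the existence theorem and then its variant without growth. Examples and conclusions follow in Sects. 5 and 6.

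## 2 Optimization Problem and Its Canonical Dual

By a quadratic function we mean a polynomial of degree at most two. Let $\varepsilon:\mathbb R^n\to\mathbb R^p$ and $\phi:\mathbb R^n\to\mathbb R^q$ have components

$$\varepsilon_k(x)=\tfrac12\langle x,B_kx\rangle+\langle b_k,x\rangle-d_k,\qquad \phi_s(x)=\tfrac12\langle x,C_sx\rangle+\langle c_s,x\rangle-e_s,$$

with $B_k$ and $C_s$ symmetric. Let $V:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be convex, with $W=V\circ\varepsilon$ finite on $\mathbb R^n$. Put $U(x)=\langle f,x\rangle-\frac12\langle x,Qx\rangle$ and consider

$$(OP):\quad \min\{P(x)=W(x)-U(x)\;:\;x\in\mathscr K\},\qquad \mathscr K=\{x:\phi(x)\le0\}.$$

When $W$ is differentiable and $\mathscr K$ is convex, every minimizer $\bar x$ of $(OP)$ solves $(VI)$, as one sees by differentiating $P(\bar x+t(x-\bar x))$ at $t=0$. These two properties are not needed elsewhere.

The conjugate $V^\sharp(\sigma)=\sup_y\{\langle\sigma,y\rangle-V(y)\}$ is a supremum of affine functions, so it is convex and lower semicontinuous. Throughout the paper we keep two standing assumptions from the setting of [6]. The first is that there is a Slater point $x_0$, that is, $\phi_s(x_0)<0$ for all $s$. The second is the canonical representation

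$$W(x)=\sup_{\sigma\in\mathbb R^p}\{\langle\sigma,\varepsilon(x)\rangle-V^\sharp(\sigma)\}\qquad\forall x\in\mathbb R^n.\tag{1}$$

Identity (1) holds whenever $V$ has a subgradient at $\varepsilon(x)$, as in the canonical duality relations of [6]. It also holds whenever $V$ is lower semicontinuous, since $V$ then equals its biconjugate [10, Theorem 12.2].

For $\varsigma=(\sigma,\lambda)$ in $\mathscr S=\mathbb R^p\times\mathbb R^q_+$, define

$$G(\varsigma)=Q+\sum_k\sigma_kB_k+\sum_s\lambda_sC_s,\qquad \tau(\varsigma)=f-\sum_k\sigma_kb_k-\sum_s\lambda_sc_s,$$

and let

$$\mathscr S_a=\{\varsigma\in\mathscr S:V^\sharp(\sigma)<+\infty\},\qquad \mathscr S_c^+=\{\varsigma\in\mathscr S:G(\varsigma)\succ0\}.$$

The total complementary function is

$$\begin{aligned}\Xi(x,\varsigma)&=\big[\langle\sigma,\varepsilon(x)\rangle-V^\sharp(\sigma)\big]+\langle\lambda,\phi(x)\rangle-U(x)\\&=\tfrac12\langle x,G(\varsigma)x\rangle-\langle\tau(\varsigma),x\rangle-\langle d,\sigma\rangle-\langle e,\lambda\rangle-V^\sharp(\sigma).\end{aligned}\tag{2}$$

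It is concave and upper semicontinuous in $\varsigma$. It is quadratic in $x$ if $\varsigma\in\mathscr S_a$, and equals $-\infty$ otherwise. Let $\Pi$ equal $P$ on $\mathscr K$ and $+\infty$ outside $\mathscr K$. The next identity is standard (cf. [13, Lemma 1]).

**Lemma 1.** *For every $x\in\mathbb R^n$, $\ \Pi(x)=\sup_{\varsigma\in\mathscr S_a}\Xi(x,\varsigma)$.*

**Proof.** By (1), the supremum over $\sigma$ of the bracket in (2) is $W(x)$. The supremum of $\langle\lambda,\phi(x)\rangle$ over $\lambda\ge0$ is $0$ on $\mathscr K$ and $+\infty$ outside $\mathscr K$. ∎

We shall maximize

$$D(\varsigma)=\inf_{x\in\mathbb R^n}\Xi(x,\varsigma)\in[-\infty,+\infty),\qquad\varsigma\in\mathscr S.$$

On $\mathscr S_c^+$ the infimum is attained at $G(\varsigma)^{-1}\tau(\varsigma)$, so $D$ agrees there with the canonical dual function

$$P^d(\varsigma)=-\tfrac12\langle G(\varsigma)^{-1}\tau(\varsigma),\tau(\varsigma)\rangle-\langle d,\sigma\rangle-\langle e,\lambda\rangle-V^\sharp(\sigma).$$

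## 3 Global Extremality

The following lemma takes the place of all stationarity arguments.

**Lemma 2.** *Let $g$ and $h$ be quadratic functions on $\mathbb R^n$, where $g$ has a positive definite Hessian and minimizer $\bar x$. If*

$$\inf_x\{(1-t)g(x)+th(x)\}\le g(\bar x)\qquad\forall t\in(0,1),$$

*then $h(\bar x)\le g(\bar x)$.*

**Proof.** For small $t>0$, the function $g_t=(1-t)g+th$ has a positive definite Hessian. Its minimizer $x_t=-(\nabla^2g_t)^{-1}\nabla g_t(0)$ tends to $\bar x$ as $t\to0$. Since $g(\bar x)\le g(x_t)$,

$$(1-t)g(\bar x)+th(x_t)\le g_t(x_t)\le g(\bar x).$$

Hence $h(x_t)\le g(\bar x)$. Now let $t\to0$. ∎

## 4 Existence of the Solution

The kernel condition at a point $\varsigma\in\mathscr S$ is the following.

> **(N)** If $G(\varsigma)$ is positive semidefinite and singular, then $\langle\tau(\varsigma),\xi\rangle\ne0$ for some $\xi\in\ker G(\varsigma)$.

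**Theorem 1.** *Under the standing assumptions of Sect. 2, suppose that $\mathscr S_a\cap\mathscr S_c^+\neq\emptyset$, that* (N) *holds at every point of $\mathscr S_a$, and that*

$$\lim_{\|\sigma\|\to\infty}V^\sharp(\sigma)/\|\sigma\|=+\infty.\tag{3}$$

*Then there is $\bar\varsigma\in\mathscr S_a\cap\mathscr S_c^+$ such that $\bar x=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$ is the unique global minimizer of $(OP)$. Moreover,*

$$P(\bar x)=P^d(\bar\varsigma)=\max_{\varsigma\in\mathscr S_c^+}P^d(\varsigma).$$

**Proof.** *Step 1: $D$ has a maximizer.* As an infimum of upper semicontinuous functions, $D$ is upper semicontinuous on the closed set $\mathscr S$. It is finite on $\mathscr S_a\cap\mathscr S_c^+$. At the Slater point,

$$D(\varsigma)\le\big[\langle\sigma,\varepsilon(x_0)\rangle-V^\sharp(\sigma)\big]+\langle\lambda,\phi(x_0)\rangle-U(x_0).$$

The bracket is at most $W(x_0)$, and by (3) it tends to $-\infty$ as $\|\sigma\|\to\infty$. The next term is at most $0$ and tends to $-\infty$ as $\|\lambda\|\to\infty$. Thus $D$ has compact superlevel sets and attains a finite maximum $m$ at some $\bar\varsigma$, necessarily in $\mathscr S_a$. Put $g=\Xi(\cdot,\bar\varsigma)$.

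*Step 2: $G(\bar\varsigma)$ is positive definite.* For all $\xi\in\mathbb R^n$ and $t\in\mathbb R$,

$$m\le g(t\xi)=\tfrac12t^2\langle\xi,G(\bar\varsigma)\xi\rangle-t\langle\tau(\bar\varsigma),\xi\rangle+g(0).$$

Hence $G(\bar\varsigma)\succeq0$, and $\tau(\bar\varsigma)$ is orthogonal to $\ker G(\bar\varsigma)$. By (N), $G(\bar\varsigma)\succ0$. So $g$ attains its infimum $m$ exactly at $\bar x=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$.

*Step 3: $g$ touches $\Pi$ at $\bar x$.* Let $\varsigma\in\mathscr S_a$ and $t\in(0,1)$. By concavity of $\Xi$ in its second argument,

$$\inf_x\{(1-t)g(x)+t\,\Xi(x,\varsigma)\}\le D((1-t)\bar\varsigma+t\varsigma)\le m=g(\bar x).$$

Lemma 2 gives $\Xi(\bar x,\varsigma)\le m$ for every $\varsigma\in\mathscr S_a$. By Lemma 1,

$$\Pi(\bar x)\le m\le g(x)\le\Pi(x)\qquad\forall x\in\mathbb R^n,\tag{4}$$

and the middle inequality is strict for $x\neq\bar x$. Thus $\bar x$ is feasible and is the unique global minimizer. Taking $x=\bar x$ gives $P(\bar x)=m$, and the last assertion follows because $D=P^d$ on $\mathscr S_c^+$. ∎

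*Remark 1.* Theorem 1 contains [6, Theorem 5]. That theorem also assumes that $\operatorname{dom}V^\sharp$ is closed. Its kernel condition asks that $\langle\tau(\varsigma),\xi\rangle\ne0$ for *every* nonzero $\xi\in\ker G(\varsigma)$ whenever $\varsigma\in\mathscr S$ and the least eigenvalue of $G(\varsigma)$ is zero. This implies (N) on all of $\mathscr S$. Its growth condition is printed with $\varsigma$ as the argument of $V^\sharp$. Since $V^\sharp$ depends only on $\sigma$, we state it as (3), and the Slater point controls $\lambda$.

This completes the proof of the main theorem. The next result is a supplement. By choosing among the quadratic minorants themselves instead of their multipliers, one can dispense with (3), although $\bar\varsigma$ then need not maximize $P^d$.

**Theorem 2.** *Under the standing assumptions of Sect. 2, suppose that $\mathscr S_a\cap\mathscr S_c^+\ne\emptyset$ and that* (N) *holds at every point of $\mathscr S$. Then there is $\bar\varsigma\in\mathscr S_c^+$ such that $\bar x=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$ is the unique global minimizer of $(OP)$.*

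**Proof.** Let $\mathscr Q$ be the set of functions

$$h=\langle\sigma,\varepsilon\rangle+\langle\lambda,\phi\rangle-U-r,\qquad(\sigma,\lambda)\in\mathscr S,\ r\in\mathbb R,\tag{5}$$

which satisfy $h\le P$ on $\mathscr K$. By Lemma 1, $\mathscr Q$ contains $\Xi(\cdot,\varsigma)$ for all $\varsigma\in\mathscr S_a$, and $\Pi=\sup_{h\in\mathscr Q}h$.

In the finite-dimensional space of quadratic functions, the functions (5) form a translate of a finitely generated convex cone. Every such cone is closed [10, Theorem 19.1]. Each condition $h(x)\le P(x)$ defines a closed half-space, so $\mathscr Q$ is closed and convex.

The map $h\mapsto\inf_{\mathbb R^n}h$ is upper semicontinuous. It takes some finite value $m_0$ on $\mathscr Q$, because $\mathscr S_a\cap\mathscr S_c^+\neq\emptyset$. The members of $\mathscr Q$ with $\inf h\ge m_0$ satisfy $m_0\le h\le P$ on $\mathscr K$. Since $\mathscr K$ contains a ball about $x_0$, the values at finitely many suitable points of $\mathscr K$ are linear coordinates on the space of quadratics. These members therefore form a compact set, and some $g\in\mathscr Q$ has the largest infimum $m\ge m_0$.

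Write $g$ in the form (5) with a multiplier $\bar\varsigma\in\mathscr S$. Step 2 above gives $G(\bar\varsigma)\succ0$, so $g$ has the unique minimizer $\bar x=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$. As $\mathscr Q$ is convex, Lemma 2 gives $h(\bar x)\le m$ for all $h\in\mathscr Q$. This yields (4) and the conclusion. ∎

*Remark 2.* Theorem 2 gives the stated conclusion of [6, Theorem 5] without its growth and closedness hypotheses. It also contains [6, Theorem 6], where (3) is weakened to $V^\sharp\to+\infty$ in the case $b_k=0$, $c_s=0$.

## 5 Some Examples

The first two examples concern a double-well potential on a ball:

$$p=q=1,\qquad V(y)=\tfrac12y^2,\qquad\varepsilon(x)=\tfrac12\|x\|^2-\mu,\qquad\phi(x)=\tfrac12\|x\|^2-e,\qquad e>0.$$

Here $V^\sharp(\sigma)=\frac12\sigma^2$, $G(\varsigma)=Q+(\sigma+\lambda)I$ and $\tau(\varsigma)=f$. All hypotheses of Theorem 1 other than (N) hold. Condition (N) holds throughout $\mathscr S$ exactly when $f$ is not orthogonal to the eigenspace of the least eigenvalue of $Q$.

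**Example 1.** Take $n=2$, $Q=0$, $f=(3,4)$, $\mu=2$ and $e=\frac12$. When $\sigma+\lambda=0$, the kernel of $G$ is $\mathbb R^2$, which contains nonzero vectors orthogonal to $f$. So the kernel condition of [6] fails, while Theorem 1 applies. The solution is

$$\bar\varsigma=(-\tfrac32,\tfrac{13}2),\qquad G(\bar\varsigma)=5I,\qquad\bar x=(\tfrac35,\tfrac45),\qquad P(\bar x)=P^d(\bar\varsigma)=-\tfrac{31}8.$$

**Example 2.** Take $n=1$, $Q=0$, $f=0$, $\mu=\frac12$ and $e=2$. The global minimizers are $\pm1$, but $G^{-1}\tau=0$ throughout $\mathscr S_c^+$. Hence (N) cannot be omitted from either theorem.

**Example 3.** Take $n=p=q=1$, $Q=f=1$, $\varepsilon\equiv-1$ and $\phi(x)=\frac12x^2-2$. Let $V(y)=(y+1)\log(y+1)-(y+1)$ for $y\ge-1$, with $0\log0=0$, and let $V(y)=+\infty$ otherwise. Then $V^\sharp(\sigma)=\exp(\sigma)-\sigma$, so (3) fails. Since $G=1+\lambda>0$ on $\mathscr S$, Theorem 2 applies, and $\bar\varsigma=(0,0)$ gives the minimizer $\bar x=1$. However,

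$$P^d(\sigma,\lambda)=-\frac1{2(1+\lambda)}-2\lambda-\exp(\sigma)$$

has no maximizer. Thus dual attainment cannot be added to Theorem 2.

## 6 Conclusions

The existence theorem of Liu, Gao and Wang follows from three facts. A quadratic minorant with the highest infimum exists by compactness. It is strictly convex by the kernel condition. It touches the potential at its vertex, since otherwise mixing it with another minorant would raise its infimum. The argument also gives uniqueness of the minimizer, under a weaker kernel condition and without closedness of $\operatorname{dom}V^\sharp$. When the kernel condition holds for all multipliers, the growth condition is needed only for the assertions about the dual problem.
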